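# How many target-flow inequalities certify an optimal maximum flow blocker?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural formulations of the maximum flow blocker problem have exponentially many target-flow inequalities or Benders cuts. We ask how many of them must be kept for the integer program to retain its optimal value. The worst-case answer is bounded in terms of the target flow Φ and the optimal value ζ alone, whatever the size of the network. For fixed Φ it is $\Theta(\zeta^{\Phi+1})$, and it equals $\zeta^{\Phi+1}$ when $\Phi\le1$. Our main result concerns fixed $\zeta\ge2$, when the arcs of cost below ζ have capacity at most a constant $C$. The answer is then $\Theta(\Phi^{\zeta-1})$ for $C=1$ and $\Theta((\Phi\log\Phi)^{\zeta-1})$ for every $C\ge2$. The logarithm comes from a sharp bound on local connectivity in acyclic flows, attained by butterfly networks. The exponent $\zeta-1$ remains correct as long as $\log C=o(\log\Phi/\log\log\Phi)$. For constant $C$ and all values of Φ and ζ, the answer lies between $\binom{\Phi+\zeta}{\Phi+1}$ and a fixed power of this number.

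**Keywords:** Combinatorial optimization; Blocker problem; Maximum flow; Benders decomposition; Menger's theorem

## 1. Introduction

Consider a network $N=(V,A)$ with source $s$ and destination $t$. Each arc $a$ has a positive integer capacity $c_a$ and a positive integer blocker cost $r_a$. A *flow* is a vector $0\le y\le c$ that is conserved at every vertex other than $s$ and $t$. Its value $\operatorname{val}(y)$ is the net amount leaving $s$. For $X\subseteq A$ we write $y(X)=\sum_{a\in X}y_a$, and we say that $y$ *avoids* $X$ if $y(X)=0$.

Let $\Phi\ge0$ be an integer below the maximum flow value. The *maximum flow blocker problem* (FB) asks for a cheapest set of arcs whose removal leaves no flow of value greater than Φ. We denote its optimal value by ζ.

Bentoumi et al. (2025) formulate the FB with one binary variable $x_a$ per arc. Let $\mathcal P_f$ be the integral polytope of flows of value at least $\Phi+1$. Each extreme point $y$ of $\mathcal P_f$ gives a *target-flow inequality* and a *Benders cut*:

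$$\sum_{a:\,y_a>0}x_a\ge1,\qquad\qquad \operatorname{val}(y)-\sum_{a\in A}y_ax_a\le\Phi. \tag{1}$$

Minimizing $\sum_a r_ax_a$ over the binary vectors satisfying either family gives ζ.

We call a set of inequalities of type (1) a *certificate* if it already gives the minimum ζ on its own. A Branch-and-Cut algorithm that uses only these inequalities and the bounds on $x$ cannot prove optimality until it has generated a certificate. In this article we ask how large a certificate has to be.

Let $\kappa(\Phi,\zeta)$ be the supremum, over all instances with the given Φ and ζ, of the smallest number of target-flow inequalities in a certificate. Define $\kappa_C(\Phi,\zeta)$ in the same way for the instances in which every arc of cost less than ζ has capacity at most the integer $C\ge 1$. The other arcs may have any capacity. We will see that neither quantity changes if Benders cuts are allowed.

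### 1.1. Illustration of certificates

For $\Phi=0$, the supports of interest are paths. Menger's theorem gives ζ paths that use each arc $a$ at most $r_a$ times, and these form a certificate.

For larger Φ, consider $\Phi+\zeta$ parallel arcs of unit capacity and unit cost. Every set of $\Phi+1$ arcs needs its own target-flow inequality, so a certificate has $\binom{\Phi+\zeta}{\Phi+1}$ members. One might expect this to be the worst case, but it is not.

Take arcs $(s,u_1),(s,u_2),(v_1,t),(v_2,t)$ of capacity 2 and the four arcs $(u_i,v_j)$ of capacity 1, all of unit cost. With $\Phi=1$ we have $\zeta=2$. Each arc of capacity 2 must be avoided by some flow of the certificate, and no flow of value 2 avoids two of them. Hence four target-flow inequalities are needed, while the binomial coefficient is three.

### 1.2. Application to resilient networks

With unit costs, a network still carries $\Phi+1$ units after any $\zeta-1$ arc failures. A certificate is then a table of precomputed routings, one of which is untouched by any such set of failures. Our results bound the size of this table. The same table proves that the maximum flow interdiction problem with budget $\zeta-1$ has value greater than Φ.

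### 1.3. Related problems and literature review

Decomposition and set-covering formulations for interdiction are studied by Wood (2011) and Wei and Walteros (2022). Bentoumi et al. (2025) adapt them to the FB and report how many inequalities their algorithms generate. Chestnut and Zenklusen (2017) study the approximability of the interdiction variant. We are not aware of published bounds on the size of a certificate for general Φ and ζ.

The closest result is due to Ahi et al. (2025, Theorem 4.1). A unit-capacity network with maximum flow value λ has $\lambda+1$ maximum flows such that each arc lying in no minimum cut is avoided by one of them. They also show that, for two failures, a family containing a maximum flow of every damaged network can need $\Omega(|V|)$ members. Our flows have the fixed value that the network guarantees. This removes the dependence on the network size for any number of failures and any capacities.

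If every support had at most $\Phi+1$ arcs, the set-pair inequality of Bollobás (1965) would give the binomial bound. Supports can be arbitrarily large, however, and Section 1.1 shows that this bound fails.

### 1.4. Contributions and outline of the paper

The table summarizes our results.

| Assumptions | Worst-case certificate size | Theorem |
|---|---|---|
| $\Phi\le1$, any capacities | $\zeta^{\Phi+1}$ | 1 |
| Φ fixed, any capacities | $\Theta(\zeta^{\Phi+1})$ | 1 |
| any Φ, ζ and $C$ | between $\binom{\Phi+\zeta}{\Phi+1}$ and $\binom{\Phi+\zeta}{\Phi+1}^{8C}$ | 2 |
| $\zeta\ge2$ fixed, $C=1$ | $\Theta(\Phi^{\zeta-1})$ | 3 |
| $\zeta\ge2$ and $C\ge2$ fixed | $\Theta((\Phi\log\Phi)^{\zeta-1})$ | 3 |
| $\zeta\ge2$ fixed, $\log C=o(\log\Phi/\log\log\Phi)$ | $\Phi^{\zeta-1+o(1)}$ | 4 |

Section 2 translates certificates into families of flows. Section 3 proves the first two theorems by path decompositions. Section 4 proves the connectivity bound for acyclic flows and derives the main result, Theorem 3, and its extension. Section 5 states what remains undetermined.

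## 2. Certificates and protecting families

Throughout, we put

$$R=\Phi+1,\qquad k=\zeta-1 .$$

An arc or a set of arcs is *cheap* if its cost is at most $k$. A cheap set has at most $k$ arcs. A network is *$v$-resilient* if every cheap set is avoided by a flow of value $v$. An FB instance with parameters Φ and ζ is therefore $R$-resilient.

A *protecting family* for the value $R$ is a set of integral flows of value $R$ such that every cheap set is avoided by one of them.

Auxiliary networks may have parallel arcs, arcs of capacity zero and, where stated, rational capacities. Cancelling cycles makes a flow acyclic without increasing any coordinate. An acyclic integral flow of value $v\ge 0$ is the sum of $v$ unit flows on $s$–$t$ paths, which we call *strands*.

### 2.1. From inequalities to flows

**Proposition 1.**

*(a) If an instance has a protecting family of size $q$, then it has a certificate of at most $q$ target-flow inequalities, and one of at most $q$ Benders cuts.*

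*(b) Let $N$ be an $R$-resilient network with integer capacities in which every protecting family has at least $q$ members. Add a new source $s'$ and an arc $(s',s)$ of capacity $R$ and cost $k+1$. For $\Phi=R-1$, the new instance has optimal value $k+1$, and every certificate has at least $q$ members, even if it mixes both types of inequality.*

**Proof.** (a) For each member $y$ of the family, the points of $\mathcal P_f$ that vanish outside the support of $y$ form a nonempty face. Choose an extreme point $y'$ of this face. If $y$ avoids $X$, then the incidence vector of $X$ violates both inequalities (1) of $y'$. Thus every binary vector of cost less than ζ is cut off.

(b) The new arc is a blocker of cost $k+1$, and no cheap set is a blocker. Every extreme point $y$ of $\mathcal P_f$ is integral and has value exactly $R$. Hence the incidence vector of $X$ violates either inequality of $y$ if and only if $y$ avoids $X$. The flows used in a certificate therefore form a protecting family of $N$. □

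For given $k$, let $\pi(R)$ be the supremum of the smallest size of a protecting family over all $R$-resilient networks with integer capacities. Define $\pi_C(R)$ likewise for networks whose cheap arcs have capacity at most $C$. Then $\pi(0)=\pi_C(0)=1$, and Proposition 1 gives

$$\kappa(\Phi,\zeta)=\pi(R),\qquad \kappa_C(\Phi,\zeta)=\pi_C(R).$$

The lifting of target-flow inequalities in Bentoumi et al. (2025, Section 2.4) requires a flow of value greater than $R$. It does not apply to the instances in (b), so our lower bounds also hold with this lifting.

### 2.2. Two properties of resilient networks

Capacities and flows may be rational in this subsection.

For a flow $b$, the *residual network* $N_b$ contains each arc $a$ with capacity $c_a-b_a$ and its original cost. It also contains a reverse arc $\bar a$ with capacity $b_a$ and cost $k+1$. Thus $N$ and $N_b$ have the same cheap sets.

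A flow $z$ in $N_b$ gives a flow $b\oplus z$ in $N$, with coordinates $b_a+z_a-z_{\bar a}$. Its value is $\operatorname{val}(b)+\operatorname{val}(z)$, and

$$(b\oplus z)(X)\le b(X)+z(X)\qquad\text{for all }X\subseteq A. \tag{2}$$

**Proposition 2.** *If $N$ is $v$-resilient and $\operatorname{val}(b)\le v$, then $N_b$ is $(v-\operatorname{val}(b))$-resilient.*

**Proof.** Let $X$ be cheap, and let $y$ be a flow of value $v$ avoiding $X$. Put $z_a=\max\{y_a-b_a,0\}$ and $z_{\bar a}=\max\{b_a-y_a,0\}$. Then $z$ is a flow in $N_b$ of value $v-\operatorname{val}(b)$ that avoids $X$. □

The next proposition uses capacity truncation, as in the theory of multiroute flows (Aggarwal and Orlin, 2002).

**Proposition 3.** *Let $N$ be $v$-resilient with $v>0$, and let its cheap arcs have capacity at most a rational $C>0$. Put $\mu=vC/(v+kC)$. Then $N$ has a flow of value $v$ with $y_a\le\mu r_a$ on every cheap arc.*

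**Proof.** Lower the capacity of each cheap arc to $\min\{c_a,\mu r_a\}$. Consider an $s$–$t$ cut. Let $D$ be the set of its arcs whose capacity was lowered, and let $\ell$ be the total capacity of its other arcs. We must show that $\ell+\mu r(D)\ge v$, and we may assume $\ell<v$.

Let $X$ be an inclusion-maximal cheap subset of $D$. By resilience, $c(D\setminus X)\ge v-\ell>0$, so $|D\setminus X|\ge(v-\ell)/C$. Adding one arc of $D\setminus X$ to $X$ raises the cost to at least $k+1$, and each further arc costs at least one. Hence

$$r(D)\ge k+\frac{v-\ell}{C}\ge(v-\ell)\Big(\frac kv+\frac1C\Big)=\frac{v-\ell}{\mu}.$$

The max-flow min-cut theorem completes the proof. □

## 3. Bounds from path decompositions

### 3.1. A fixed target flow

**Theorem 1.** *For all $\Phi\ge0$ and $\zeta\ge1$,*

$$\binom{\Phi+\zeta}{\Phi+1}\le\kappa_1(\Phi,\zeta)\le\kappa(\Phi,\zeta)\le\zeta^{\Phi+1}.$$

*The last inequality is an equality for $\Phi\le1$.*

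**Proof.** For the lower bound, take $R+k$ parallel arcs of unit capacity and unit cost. Each set of $k$ arcs is avoided by exactly one flow of value $R$, and these flows are distinct.

For the upper bound, we show that $\pi(R)\le(k+1)\pi(R-1)$. Discard the arcs of capacity zero. By resilience, every $s$–$t$ cut then costs at least $k+1$. An integral flow with the costs as capacities gives paths $P_0,\dots,P_k$ that use each arc $a$ at most $r_a$ times. A cheap set meets at most $k$ of them.

Regard each $P_i$ as a unit flow. By Proposition 2, $N_{P_i}$ has a protecting family for the value $R-1$ of size at most $\pi(R-1)$. By (2), the flows $P_i\oplus z$, over all $i$ and all members $z$ of the corresponding family, protect $N$.

For $\Phi=0$ the two bounds coincide, as they do for $k=0$. Now let $\Phi=1$ and $k\ge1$. Take a cycle $w_0,\dots,w_{2k+1}$ with edges $e_i=w_iw_{i+1}$, indices taken modulo $2k+2$. Orient each edge from its even to its odd end, with capacity 1. Join $s$ to each even vertex, and each odd vertex to $t$, by a *terminal arc* of capacity 2. All costs are one. Saturating every arc gives $2k+2$ strands, and each arc lies on at most two of them. The network is therefore 2-resilient.

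Choose $i$ even and $j$ odd. Deleting $e_i$ and $e_j$ splits the cycle into two paths, each with an odd number of vertices. Select the second, fourth, sixth, … vertex of each path. These $k$ vertices cover every edge of the cycle except $e_i$ and $e_j$. A flow of value 2 that avoids their terminal arcs must use exactly $e_i$ and $e_j$ among the cycle edges. The $(k+1)^2$ choices of $(i,j)$ thus require distinct flows. □

### 3.2. Bounded capacities and arbitrary parameters

When Φ and ζ are comparable, the two bounds in Theorem 1 have logarithms of different orders. For bounded capacities, we now show that the lower bound has the right logarithmic order.

We use the integer decomposition theorem of Baum and Trotter (1978) for totally unimodular systems, in the following form. For integral $c$, an integral flow of value $QR$ under capacities $Qc$ is the sum of $Q$ integral flows of value $R$ under capacities $c$. Ahi et al. (2025) use such a decomposition for one failure and unit capacities.

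**Theorem 2.** *For all Φ, ζ and $C$,*

$$\binom{\Phi+\zeta}{\Phi+1}\le\kappa_C(\Phi,\zeta)\le\binom{\Phi+\zeta}{\Phi+1}^{8C}.$$

*Moreover, $\pi_C(R)\le2^{12kC}$ whenever $R\le kC$.*

**Proof.** The lower bound and the case $k=0$ follow from Theorem 1. Let $k\ge1$ and put

$$K=kC,\qquad Q=R+K,\qquad R'=\lfloor RK/Q\rfloor .$$

Apply Proposition 3 with $v=R$, so that $Q\mu=RC$. After multiplication by $Q$, the lowered capacities are integers. There is therefore an integral flow of value $QR$, under capacities $Qc$, that puts at most $RK$ units on every cheap set. Decompose it into $Q$ integral flows of value $R$, make each acyclic, and split each into strands.

For a cheap set $X$, one of these $Q$ flows has at most $R'$ strands meeting $X$. Deleting a suitable set of exactly $R'$ of its strands leaves a flow $b$ of value $R-R'$ that avoids $X$. Completing each possible $b$ by a protecting family of $N_b$ gives

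$$\pi_C(R)\le Q\binom{R}{R'}\pi_C(R'). \tag{3}$$

Let $B(R)=\binom{R+K}{K}$. We prove by induction that $\pi_C(R)\le B(R)^6$ for $R\le K$. The case $R=0$ is clear. For $R\ge1$, put $\rho=Q/R\ge2$ and $d=R-R'$. Then $d\ge R^2/Q>0$, and

$$\frac{B(R)}{B(R')}=\prod_{j=R'+1}^{R}\frac{K+j}{j}\ge\rho^d,$$

$$\binom Rd\le\Big(\frac{eR}{d}\Big)^d\le(e\rho)^d\le\rho^{3d},\qquad Q\le d\rho^2\le\rho^{3d}.$$

With (3), these inequalities complete the induction. Since $B(K)\le4^K$, the last claim of the theorem follows.

If $R>K$, then $R'<K$, and each of $Q$, $\binom R{R'}$ and $B(R')$ is at most $B(R)$. Hence (3) gives $\pi_C(R)\le B(R)^8$. Finally,

$$B(R)=\prod_{j=1}^{kC}\Big(1+\frac Rj\Big)\le\prod_{j=1}^{k}\Big(1+\frac Rj\Big)^C=\binom{R+k}{k}^C.\qquad\square$$

## 4. The exact order for a fixed optimal value

Guessing the strands that pass through $k$ blocked arcs costs up to about $R^{kC}$ possibilities. In this section we show that all the flow through one arc can be removed with only $O(CR\log R)$ possibilities. We then show that the logarithm is necessary. We assume $k\ge1$.

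### 4.1. Local connectivity in acyclic flows

Let $y$ be an acyclic rational flow. For distinct arcs $a,a'$ in its support, let $\lambda(a,a')$ be the maximum value of a flow from the head of $a$ to the tail of $a'$ under capacities $y$. It is infinite if these two vertices coincide.

The proof of the next proposition combines a Kraft-type inequality with a random-walk count in the style of Alon et al. (2002).

**Proposition 4.** *Let $y$ have value $v$, and let $0<q<p$ be rational. Let $Z$ be a nonempty set of arcs such that $y_a\ge p$ for all $a\in Z$ and $\lambda(a,a')\le q$ for all distinct $a,a'\in Z$. Then*

$$|Z|\le\frac vp\cdot\frac{\ln(v/q)}{\ln(p/q)}\le\frac{v\ln(v/q)}{p-q}.$$

**Proof.** The statement is invariant under scaling, so we may assume that $y$, $p$ and $q$ are integral. Note that $v\ge p$. Split $y$ into $v$ strands. Define an acyclic multigraph $H$ on the vertex set $Z$. It has one arc from $a$ to $a'$ for each strand on which $a$ and $a'$ are consecutive elements of $Z$.

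Arc-disjoint paths from $a$ to $a'$ in $H$ correspond to distinct pieces of strands, and at most $y_d$ of them pass through an intermediate element $d\in Z$. They therefore give a flow under capacities $y$ from the head of $a$ to the tail of $a'$. By Menger's theorem, at most $q$ arcs of $H$ suffice to meet all paths from $a$ to $a'$.

Define

$$S(a,a')=\sum_Pq^{-|P|},$$

where $P$ ranges over the directed paths from $a$ to $a'$ in $H$ and $|P|$ is the number of arcs. In particular, $S(a,a)=1$. We claim that

$$S(a,a')\le1\qquad\text{for all }a,a'\in Z. \tag{4}$$

We use induction on the distance between $a$ and $a'$ in a topological order of $H$. For $a\ne a'$, choose a set $F$ of at most $q$ arcs meeting all paths from $a$ to $a'$, each lying on such a path. The induction hypothesis gives

$$S(a,a')\le\sum_{(d,d')\in F}S(a,d)\,q^{-1}\,S(d',a')\le1 .$$

Now walk from $s$ along a uniformly random strand. On reaching an arc $d\in Z$, continue along a uniformly random one of the $y_d$ strands through $d$. The elements of $Z$ cut the strands into pieces. By induction in topological order, every piece is traversed with probability $1/v$, so $d$ is visited with probability $y_d/v$. The number $\ell$ of visited elements of $Z$ therefore satisfies

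$$\mathbb E\,\ell\ge p|Z|/v. \tag{5}$$

A walk with $\ell\ge1$ has probability at most $p^{-\ell}/v$. It is determined by its first strand, its last strand, and a path with $\ell-1$ arcs in $H$. This path joins the first element of $Z$ on the first strand to the last element of $Z$ on the last strand. If $v'$ strands meet $Z$, then (4) gives

$$\mathbb E\,(p/q)^\ell\le\frac{v-v'}{v}+\frac{v'^2}{vq}\le\frac{v-v'}{q}+\frac{v'}{q}=\frac vq .$$

By Jensen's inequality, $\mathbb E\,\ell\cdot\ln(p/q)\le\ln(v/q)$. Together with (5), this proves the first bound. The second follows from $\ln(p/q)\ge1-q/p$. □

### 4.2. Removing the flow through the blocked arcs

Put

$$M=1+R+(C-1)R\ln R .$$

Part (a) of the next proposition is used for the main result. Part (b) is needed only in Section 4.5.

**Proposition 5.** *Let $y$ be an acyclic flow.*

*(a) Suppose that $y$ is integral and has value $R$. There are at most $M^k$ integral flows $b\le y$, each of value at least $R-kC$, with the following property. Every set $X$ of at most $k$ arcs with $y_a\le C$ for all $a\in X$ is avoided by one of them.*

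*(b) Suppose that $y$ is rational and has value 1, and let $J\ge2$ be an integer. There are at most $J^{3k}$ rational flows $b\le y$ with the following property. For every set $X$ of at most $k$ arcs, one of them satisfies $b(X)\le2k/J$ and $\operatorname{val}(b)\ge1-y(X)$.*

**Proof.** Fix $\theta>0$. On the arcs with $y_a\ge\theta$, write $a\prec a'$ if $\lambda(a,a')\ge\theta$. In a topological order of the vertices, a flow between two vertices uses only arcs lying between them. Flows witnessing $a\prec a'$ and $a'\prec a''$ thus have disjoint supports, and they can be joined through $a'$. Hence $\prec$ is a strict partial order.

Consider a chain of this order. Path decomposition of $y$ gives θ units from $s$ to its first arc and θ units from its last arc to $t$. Joining these to the witnessing flows gives a flow $g\le y$ of value θ that carries θ on every arc of the chain. It can be chosen integral if $y$ and θ are integral. By the theorem of Dilworth (1950), any set of arcs in this order can be covered by as many chains as the size of its largest antichain.

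(a) We first show that every acyclic integral flow $y$ of value at most $R$ has a list of at most $M$ integral flows $g\le y$, each of value at most $C$, such that

$$\text{every arc }a\text{ with }y_a\le C\text{ has a listed }g\text{ with }g_a=y_a .$$

List the zero flow and the strands, which handle the arcs with $y_a\le1$. For $2\le p\le C$, consider the arcs with $y_a=p$ and take $\theta=p$. On an antichain, integrality gives $\lambda\le p-1$. By Proposition 4, an antichain has at most $R\ln R$ arcs. Hence at most $R\ln R$ further flows are needed for each $p$.

Now subtract a listed flow from $y$, form a new list for the remainder, and repeat, for $k$ steps in all. There are at most $M^k$ outcomes, each of value at least $R-kC$. For a given $X$, use step $i$ to remove all the remaining flow on the $i$-th arc of $X$, and subtract zero in any unused step.

(b) Let $y$ have value at most 1. For $i=1,\dots,J-1$, consider the arcs with $y_a\ge(i+1)/J$ and take $\theta=i/J$. Proposition 4, with $p=(i+1)/J$ and $q=\theta$, bounds their antichains by $J\ln J$. Including the zero flow, we obtain a list of at most $1+(J-1)J\ln J\le J^3$ flows. Every arc $a$ has a listed $g$ with

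$$y_a-2/J<g_a=\operatorname{val}(g)\le y_a .$$

Subtract $k$ times as in (a). For a given $X$, each of its arcs keeps less than $2/J$, and the total value removed is at most $y(X)$. □

### 4.3. A lower bound from butterfly networks

Let $w=2^h$ with $h\ge2$. The *butterfly* of width $w$ has $h$ layers of *gates*, which are vertex-disjoint arcs of capacity 2. Layer $i$ has one gate for each unordered pair of words in $\{0,1\}^h$ that differ only in coordinate $i$.

For each word, draw an $s$–$t$ path through the $h$ gates containing that word, in the order of the layers. Use private arcs of capacity 1 to join $s$, the consecutive gates, and $t$. There are $(w/2)\log_2w$ gates, and saturating all arcs gives a flow of value $w$.

There is at most one directed path between two gates. Indeed, suppose that they lie in layers $i<j$, and consider the word labelling the unit arc of the path that leaves layer $l$, where $i\le l<j$. A gate of layer $l'$ can change only coordinate $l'$. The coordinates of this word above $l$ are therefore fixed by the first gate, and the others by the second.

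In particular, the first bound of Proposition 4 is attained for $v=w$, $p=2$ and $q=1$.

**Proposition 6.** *If $R\ge2k$, then*

$$\pi_2(R)\ge\Big(\frac{R}{4k}\log_2\frac{R}{2k}\Big)^k .$$

**Proof.** Let $w$ be the largest power of two with $k(w-2)\le R$. Then $w\ge4$ and $w>R/(2k)$. Take $k$ butterflies of width $w$ that share only $s$ and $t$, and add $R-k(w-2)$ arcs $(s,t)$ of capacity 1. All costs are one.

The capacity vector $c$ is itself an acyclic flow of value $R+2k$. Each arc lies on at most two of its strands, so the network is $R$-resilient.

Call $X$ a *transversal* if it consists of one gate from each butterfly. Suppose that an integral flow $z$ of value $R$ avoids two different transversals. Then $c-z$ is a flow of value $2k$ that carries two units on every gate of both transversals. It sends at least two units through each butterfly, and hence exactly two.

In a butterfly where the transversals differ, both strands of $c-z$ pass through two distinct gates. The path between these gates is unique and contains an arc of capacity 1, a contradiction. A protecting family therefore needs a different member for each of the $((w/2)\log_2w)^k$ transversals. □

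### 4.4. The main result

**Theorem 3.** *Fix $\zeta\ge2$. As $\Phi\to\infty$,*

$$\kappa_1(\Phi,\zeta)=\Theta(\Phi^{\zeta-1}),\qquad \kappa_C(\Phi,\zeta)=\Theta\big((\Phi\log\Phi)^{\zeta-1}\big)\quad\text{for each fixed }C\ge2 .$$

*Explicitly, $\kappa_C(\Phi,\zeta)\le(2^{12C}M)^{\zeta-1}$ for all Φ and $C$.*

**Proof.** Let $N$ be $R$-resilient, with cheap arcs of capacity at most $C$. Take any acyclic integral flow $y$ of value $R$. Every cheap set satisfies the hypothesis of Proposition 5(a), so it is avoided by one of at most $M^k$ flows $b$.

For each $b$, the network $N_b$ is $(R-\operatorname{val}(b))$-resilient, where $R-\operatorname{val}(b)\le kC$. Its cheap arcs still have capacity at most $C$. Complete $b$ by a protecting family of $N_b$. By (2),

$$\pi_C(R)\le M^k\max_{R'\le kC}\pi_C(R'). \tag{6}$$

Theorem 2 bounds the last factor by $2^{12kC}$. We have $M=R+1$ for $C=1$, and $M=O(R\log R)$ for fixed $C\ge2$. The matching lower bounds are given by Theorem 1 and Proposition 6. □

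### 4.5. Growing capacities

The last factor in (6) can be bounded more carefully, which preserves the exponent for much larger capacities.

**Theorem 4.** *Fix $\zeta\ge2$. For $\Phi\ge2$ and $C\ge16$,*

$$\kappa_C(\Phi,\zeta)\le(\Phi\log\Phi)^{\zeta-1}\,C^{O(\log\log C)},$$

*where the implied constant depends only on ζ. Consequently, $\kappa_C(\Phi,\zeta)=\Phi^{\zeta-1+o(1)}$ whenever $\log C=o(\log\Phi/\log\log\Phi)$.*

**Proof.** For $\alpha>0$, let $L(\alpha)$ be the least number, possibly infinite, with the following property. Every $v$-resilient network with rational data has at most $L(\alpha)$ rational flows of value $v$ such that each cheap set $X$ satisfies $y(X)\le\alpha v$ for one of them. The function $L$ is nonincreasing.

Truncating all capacities at $v$ preserves resilience. Proposition 3 with $C=v$ then gives $L(k/(k+1))=1$.

We claim that, for every integer $J\ge2$,

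$$L(\alpha\beta+2k/J)\le J^{3k}L(\alpha)L(\beta). \tag{7}$$

Scale to $v=1$ and take a family of acyclic flows for α. Apply Proposition 5(b) to each member. For each resulting flow $b$, take a family for β in $N_b$, with value $1-\operatorname{val}(b)$.

Given a cheap set $X$, we can choose $y$ with $y(X)\le\alpha$. We can then choose $b$ with $b(X)\le2k/J$ and $1-\operatorname{val}(b)\le\alpha$, and finally $z$ with $z(X)\le\alpha\beta$. Inequality (2) proves (7).

First apply (7) repeatedly with $\beta=k/(k+1)$ and $J=20k(k+1)$. The successive values of α converge to $1/10$, so $L(1/4)$ is bounded in terms of $k$.

Next put $\alpha_j=2^{-2^j-1}$, so that $\alpha_0=1/4$ and $\alpha_{j+1}=2\alpha_j^2$. Taking $\alpha=\beta=\alpha_j$ and $J=2k/\alpha_j^2$ in (7) gives

$$\log L(\alpha_{j+1})\le2\log L(\alpha_j)+O(2^j).$$

Hence $\log L(\alpha_j)=O((j+1)2^j)$. Choosing the least $j$ with $2^j\ge\log_2T$ shows that $L(1/T)\le T^{O(\log\log T)}$ for $T\ge16$.

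Now let $T=kC$, and consider an $R'$-resilient network with integer capacities and $1\le R'\le T$. Take a family for $\alpha=1/T$. Every cheap set $X$ has $y(X)\le1$ for some member $y$. By flow integrality, each $y$ can be replaced by an acyclic integral flow of value $R'$ bounded by $\lceil y\rceil$. The replacement carries at most one unit on each arc of such a set $X$.

Apply Proposition 5(a) to each replacement, with load bound 1. This gives at most $(R'+1)^k$ flows, each lacking at most $k$ units. Complete them by Proposition 2 and Theorem 1. We obtain

$$\pi(R')\le L(1/T)\,(T+1)^k(k+1)^k=C^{O(\log\log C)} .$$

Substitution in (6) proves the upper bound. The last assertion follows from it and from the lower bound of Theorem 1. □

## 5. Conclusion

The number of target-flow inequalities or Benders cuts needed to certify an FB optimum is bounded independently of the size of the network. We determined its worst-case order for a fixed target flow, and for a fixed optimal value under bounded capacities. In the second case, passing from capacity 1 to capacity 2 introduces a factor $(\log\Phi)^{\zeta-1}$, and no larger constant capacity changes the order again.

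These results concern the smallest certificate, and an algorithm may generate many more inequalities before finding one. A certificate also preserves only the optimal value, since the restricted model may have optimal solutions that are not blockers.

For fixed ζ, we have not determined the exact order when capacities are unrestricted. We leave open whether $O((\Phi\log\Phi)^{\zeta-1})$ inequalities suffice in that case as well.

## References

Aggarwal, C. C., & Orlin, J. B. (2002). On multiroute maximum flows in networks. *Networks*, 39(1), 43–52.

Ahi, M., Choudhary, K., Pande, S., Pushpraj, & Saggi, L. (2025). Maximum-flow and minimum-cut sensitivity oracles for directed graphs. arXiv:2512.00153.

Alon, N., Hoory, S., & Linial, N. (2002). The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18(1), 53–57.

Baum, S., & Trotter, L. E. (1978). Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research* (pp. 15–23). Springer.

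Bentoumi, I., Furini, F., Mahjoub, A. R., & Martin, S. (2025). Integer linear programming formulations for the maximum flow blocker problem. *European Journal of Operational Research*, 324, 742–758.

Bollobás, B. (1965). On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 447–452.

Chestnut, S. R., & Zenklusen, R. (2017). Hardness and approximation for network flow interdiction. *Networks*, 69(4), 378–387.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1), 161–166.

Wei, N., & Walteros, J. (2022). Integer programming methods for solving binary interdiction games. *European Journal of Operational Research*, 302(2), 456–469.

Wood, R. K. (2011). Bilevel network interdiction models: Formulations and solutions. In *Wiley Encyclopedia of Operations Research and Management Science*. Wiley.
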